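# Dimension limits for the Brownian approximation of least squares in Gaussian unit root systems

Claude

*Autonomous unpublished manuscript*

**JEL classification:** C32, C55

**Keywords:** High-dimensional time series, VECM, Strong approximation, Total variation, Lower bounds

## Abstract

Liang and Schienle (2019) base their analysis of large vector error correction models on an approximation of the least squares matrix by a Brownian functional, which they use in dimension $m=O(T^{1/4-\varepsilon})$. We study how far this approximation extends for a standard Gaussian random walk observed $T$ times, with $m\to\infty$ and $m=o(T)$. If the data are sampled from the approximating Brownian motion, the Frobenius error is $(4+o_p(1))m^2/\sqrt T$, and no statistic of the data improves the constant beyond $\sqrt8$. For this coupling the exponent $1/4$ is therefore sharp, although all moments exist. If the Brownian motion may be coupled arbitrarily and given a random covariance, a vanishing error is possible exactly when $m=o(\sqrt T)$. Our main theorem shows that the total variation distance between the entire studentized sufficient statistic and its Brownian limit has exact order $\min(1,m^2/T)$, uniformly over $m\ge1$ and $T\ge C_0m$.

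## 1. Introduction

Inference for cointegrated systems relies on replacing sample moments of integrated series by integrals of Brownian motion (Phillips and Durlauf, 1986; Johansen, 1988). When the number of series $m$ grows with the sample size $T$, about $m^2$ such moments must be replaced at once. Liang and Schienle (2019, Theorems 2.1 and 4.2) do this for the least squares matrix of a vector error correction model (VECM). For its nonstationary blocks they state a Frobenius error of order $mT^{-1/4}$, up to logarithms. They attribute the resulting restriction $m=O(T^{1/4-\varepsilon})$ mainly to their weak moment condition and the strong invariance principle. This raises the question of what is possible when neither is an obstacle.

We study this question in the simplest member of their model class: Gaussian innovations, cointegration rank zero and no lags. There are two barriers.

The first is at $T^{1/4}$ and belongs to the coupling. A Gaussian random walk can be embedded in Brownian motion with no error at the sampling times. Even so, the least squares matrix differs from the Brownian functional by $(4+o_p(1))m^2/\sqrt T$ when $m\to\infty$ and $m=o(T)$. Gaussian tails thus improve the rate, but the critical exponent remains $1/4$.

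The second barrier is at $T^{1/2}$. No coupling with a Brownian motion passes it, and it is attained after studentization by the sample covariance of the increments. Indeed, for $T\ge C_0m$ the joint law of all studentized sample moments is at total variation distance of exact order $\min(1,m^2/T)$ from its limit. For $m=o(\sqrt T)$, the least squares matrix therefore *equals* the classical functional of a Brownian motion with estimated covariance, with probability tending to one.

Zhang et al. (2019) use Gaussian approximation to prove consistency of an eigenanalysis for $m=o(T^{1/2-\tau})$, where $\tau>0$ measures the coupling error. They do not approximate the law of the least squares matrix. For $m$ proportional to $T$, Onatski and Wang (2018) find the limiting spectrum of the sample canonical correlations, and Bykhovskaya and Gorin (2022, 2023) couple a modified spectrum with the Jacobi ensemble. These results, and the correction of Johansen (2002), suggest $\sqrt T$ as the critical dimension for trace statistics. Our upper bound concerns every measurable function of the studentized matrices. To our knowledge, no total variation bound of this kind was available in growing dimension.

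Several ideas come from elsewhere. Clark and Cameron (1980) showed that Lévy areas limit approximation from sampled increments, and Davie (2014) avoids this limit by changing the coupling. Bally and Talay (1996) use Gaussian integration by parts to obtain errors of order $1/T$ for nonsmooth test functions. These works treat fixed dimensions. Jiang and Ma (2019) find different Euclidean and total variation thresholds for submatrices of Haar matrices, using an explicit density. We have no such density, and control the dimension through a calculus for matrix-valued derivatives.

Section 2 gives the set-up and treats the sampled Brownian motion. Section 3 treats arbitrary couplings, and Section 4 concludes. All proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $d_{TV}$ for the total variation distance between laws. Further, $e_{ij}=e_ie_j'$ and $u\wedge v=uv'-vu'$. The letters $c,C$ denote positive constants that do not depend on $m$ or $T$.

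## 2. The sampled Brownian motion

### 2.1. Set-up

Consider the VECM

$$\Delta Y_t=\Pi Y_{t-1}+w_t,\qquad t=1,\dots,T,\qquad Y_0=0.\tag{1}$$

**Assumption 2.1.** $\Pi=0$, and the $w_t$ are independent $N(0,I_m)$.

Put $X=[w_1,\dots,w_T]$ and

$$b_T=\frac{Y_T}{\sqrt T},\quad S_T=\frac1T\sum_t\Delta Y_tY_{t-1}',\quad G_T=\frac1{T^2}\sum_tY_{t-1}Y_{t-1}',\quad \hat\Sigma=\frac1T\sum_t\Delta Y_t\Delta Y_t'.$$

The least squares estimator $\widetilde\Pi$ satisfies $V_T:=T\widetilde\Pi=S_TG_T^{-1}$. In the present model, $V_T$ is the block $\widetilde\Psi_{22}$ of Liang and Schienle (2019). For a standard $m$-dimensional Brownian motion $W$, set

$$b=W(1),\quad S=\int_0^1dW\,W',\quad G=\int_0^1WW'ds,\quad V(W)=SG^{-1}.$$

Stochastic integrals are limits in probability of left Riemann sums. Hence $V(HW)=HV(W)H^{-1}$ for every invertible random matrix $H$.

Let $A_T$ and $A$ be the skew-symmetric parts of $S_T$ and $S$. Summation by parts and Itô's formula give

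$$S_T=A_T+\tfrac12(b_Tb_T'-\hat\Sigma),\qquad S=A+\tfrac12(bb'-I_m).\tag{2}$$

### 2.2. The exact error

We speak of the *sampled coupling* if $Y_t=\sqrt T\,W(t/T)$ for all $t$.

**Theorem 2.1.** *Let Assumption 2.1 hold, $m\to\infty$ and $m=o(T)$. Under the sampled coupling:*

1. $\|V_T-V(W)\|_F=(4+o_p(1))\,m^2/\sqrt T$.
2. *Every sequence of matrix-valued statistics $U_T=U_T(Y_1,\dots,Y_T)$ satisfies*
$$\|U_T-V(W)\|_F\ge(\sqrt8+o_p(1))\,m^2/\sqrt T.$$
*Equality holds for $U_T=\{S_T+(\hat\Sigma-I_m)/2\}G_T^{-1}$.*

The error thus vanishes exactly when $m=o(T^{1/4})$. The matrix $S-S_T$ has $m^2$ entries of size $T^{-1/2}$, and it is multiplied by $G^{-1}$, whose typical eigenvalue has order $m$. Its skew-symmetric part consists of the Lévy areas between observations, which the data do not reveal.

## 3. Arbitrary couplings

### 3.1. A lower bound

Theorem 2.1 leaves open whether another Brownian motion could do better. The next result limits every such attempt.

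**Theorem 3.1.** *Let Assumption 2.1 hold, $m\to\infty$ and $m=o(T)$. Let $W$ be a standard Brownian motion and $H$ an invertible random matrix, with arbitrary dependence among $W$, $H$ and the data.*

1. *If $\liminf m^2/T>0$, then $\|V_T-V(HW)\|_F$ is not $o_p(\sqrt m)$.*
2. *If $m^2/T\to\infty$, then $\|V_T-V(HW)\|_F\ge(2+o_p(1))\,m^{5/2}/T$.*

### 3.2. Total variation: statement, idea and consequences

Let $Z_T=(b_T,A_T,G_T)$ and $Z=(b,A,G)$. By (2), the pair $(Z_T,\hat\Sigma)$ is sufficient for $\Pi$ and the innovation covariance in the Gaussian model (1). An invertible matrix $g$ acts by $g\cdot(b,A,G)=(gb,gAg',gGg')$. The *studentized statistic* is

$$\widetilde Z_T=(\tilde b_T,\widetilde A_T,\widetilde G_T)=\hat\Sigma^{-1/2}\cdot Z_T.$$

It is a function of $O=(XX')^{-1/2}X$. The matrix $O$ is uniformly distributed on the $m\times T$ matrices with orthonormal rows and is independent of $\hat\Sigma$.

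**Theorem 3.2.** *Let Assumption 2.1 hold. There are absolute constants $c,C,C_0>0$ such that, for all $m\ge1$ and $T\ge C_0m$,*

$$c\min\Big(1,\frac{m^2}T\Big)\le d_{TV}(\widetilde Z_T,Z)\le C\min\Big(1,\frac{m^2}T\Big).$$

*Moreover, $d_{TV}(\widetilde Z_T,Z)\ge1-CT^2/m^4$.*

For the upper bound, we cut the sample into a large multiple of $m$ blocks and enlarge $Z_T$ to a statistic whose components have bounded spectral norm. Every infinitesimal change of this statistic can be produced by a controlled change of the innovations. Gaussian integration by parts then removes derivatives from the test function. The two large perturbations, $\hat\Sigma-I_m$ and the Lévy areas, contribute only at second order.

**Corollary 3.1.** *Let Assumption 2.1 hold, and allow the probability space to be enlarged.*

1. *For $T\ge C_0m$ there is a standard Brownian motion $W$, independent of $\hat\Sigma$, such that*
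$$\mathbb P\{V_T=V(\hat\Sigma^{1/2}W)\}\ge1-Cm^2/T.$$
2. *Let $m\to\infty$ and $m=o(T)$. Pairs $(H,W)$ as in Theorem 3.1 with $\|V_T-V(HW)\|_F=o_p(1)$ exist if and only if $m=o(\sqrt T)$.*
3. *If $m=o(\sqrt T)$, there is a martingale $\mathbf M$ with $\operatorname{Cov}\mathbf M(s)=sI_m$, each of whose coordinates is a standard Brownian motion, such that $\|V_T-V(\mathbf M)\|_F=O_p(m^{3/2}/\sqrt T)$.*

Part 3 uses the class of approximating processes admitted by Liang and Schienle (2019), whose coordinates need not be jointly Gaussian. Under Assumption 2.1, their form of approximation therefore has vanishing error for $m=o(T^{1/3})$.

**Remark 3.1.** The stated properties of $O$ hold for Gaussian innovations with any nonsingular covariance. So do Theorem 3.2 and part 1 of the corollary. The eigenvalues of $T\widetilde\Pi$ are functions of $\widetilde Z_T$. So are the uncentered squared canonical correlations between $\Delta Y_t$ and $Y_{t-1}$, multiplied by $T$. The joint law of all these quantities is thus within $Cm^2/T$ of its classical limit. The same bound holds for the size error of every test based on $\widetilde Z_T$ and calibrated on $Z$.

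## 4. Conclusion

For the Gaussian random walk, the dimension $T^{1/4}$ is the limit of approximation by the sampled Brownian path. With a free coupling and estimated covariance the limit is $T^{1/2}$, and below it the approximation holds in total variation.

The lower bounds apply to any approximation theorem of these forms whose assumptions include this model. They do not rule out consistent rank selection in larger dimensions. The upper bound is proved only for Gaussian innovations, rank zero and no lags. We also leave open whether the range $m=o(\sqrt T)$ can be reached with $H=I_m$.

## Appendix A. Proofs

We write $U\lesssim a$ if $(E|U|^p)^{1/p}\le C_pa$ for each fixed $p$, once $T/m$ exceeds a constant depending on $p$. Only finitely many $p$ are used, and $C_0$ is chosen accordingly.

We sometimes apply the Gaussian Poincaré inequality or integration by parts to a function containing the inverse of a Gram matrix. This is justified by adding $\epsilon I$ to that matrix and letting $\epsilon\downarrow0$. The moment bounds below provide the domination.

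### Auxiliary results

**Lemma A.1.**

(a) *If $X$ is a standard Gaussian matrix with $m$ rows and $K$ is deterministic, then*
$$\|XKX'-(\operatorname{tr}K)I_m\|\lesssim\sqrt m\,\|K\|_F+m\|K\|.$$

(b) *Let the entries of an $n\times k$ matrix $\Gamma$ be jointly centered Gaussian, with covariance between $cI$ and $CI$. If $n\ge(p+3)k$, then $E\,\sigma_{\min}(\Gamma/\sqrt n)^{-p}\le C_p$.*

**Proof.** (a) For unit vectors $u,v$, the variable $u'XKX'v$ is a Gaussian quadratic form whose matrix has the same two norms as $K$. By the Hanson–Wright inequality (Rudelson and Vershynin, 2013), its deviation from its mean exceeds $C(\sqrt x\|K\|_F+x\|K\|)$ with probability at most $2e^{-x}$. Take a union bound over two $1/4$-nets of size $9^m$. Trace class $K$ is covered by truncation.

(b) For a unit vector $z$, bounding the density of $\Gamma z$ gives $\mathbb P(\|\Gamma z\|\le2\epsilon\sqrt n)\le(C\epsilon)^n$. An $\epsilon^2$-net yields
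$$\mathbb P(\sigma_{\min}(\Gamma)\le\epsilon\sqrt n)\le(3/\epsilon^2)^k(C\epsilon)^n+\mathbb P(\|\Gamma\|>\sqrt n/\epsilon).$$
All moments of $\|\Gamma\|/\sqrt n$ are bounded, again by a net argument. The right side is therefore at most $C_p\epsilon^{p+1}$ for small $\epsilon$. □

In particular, $\|\hat\Sigma-I_m\|\lesssim\sqrt{m/T}$ and $\|\hat\Sigma^{-1}\|\lesssim1$.

Let $x_1,x_2,\dots$ be independent $N(0,I_m)$. Diagonalizing the covariance $\min(s,t)$ in continuous and discrete time gives

$$G\overset d=\sum_k\mu_kx_kx_k',\qquad G_T\overset d=\Big(1-\frac1{2T}\Big)^2\sum_k\mu_k^*x_kx_k',\tag{A.1}$$

where $\mu_k=\pi^{-2}(k-\frac12)^{-2}$ and

$$\mu_k^*=\frac{\mathbb 1\{k<T\}}{(2T-1)^2\sin^2\{\pi(k-\frac12)/(2T-1)\}}.$$

Here $\mu_k^*=0$ for $k\ge T$. Since $\sin^{-2}x-x^{-2}$ is bounded on $(0,\pi/2]$ and $EG_T=\frac{T-1}{2T}I_m$, we have

$$\sup_k|\mu_k^*-\mu_k|\le\frac C{T^2},\qquad\sum_k(\mu_k^*-\mu_k)=-\frac1{2(2T-1)^2}.\tag{A.2}$$

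**Lemma A.2.** *Let $\mathcal G=\sum_k\lambda_kx_kx_k'$, where $0\le\lambda_k\le k^{-2}$ for all $k$ and $\lambda_k\ge k^{-2}/40$ for $k<T$. Then $\|\mathcal G^{-1}\|\lesssim m$, also after deleting any one summand. For $T\ge C_0m$,*
$$E[m^2/\operatorname{tr}\mathcal G^{-1}]\le C,\qquad cm^2\le E\operatorname{tr}\mathcal G^{-1}\le Cm^2,\qquad\operatorname{Var}(\operatorname{tr}\mathcal G^{-1})\le Cm^2.$$

The lemma covers $G$, $G_T$ and all convex combinations of the weights $\mu_k,\mu_k^*$. The order of $\|G^{-1}\|$ also appears in Zhang et al. (2019).

**Proof.** For $n<T$ we have $\mathcal G\succeq(40n^2)^{-1}\sum_{k\le n}x_kx_k'$. Take $n$ a large multiple of $m$ and apply Lemma A.1(b). This proves the first claim.

Let $h=\lfloor m/20\rfloor$. Write $\mathcal G=X_1\Lambda_1X_1'+\mathcal G_2$, where $X_1=[x_1,\dots,x_h]$ and $\mathcal G_2=X_2\Lambda_2X_2'$ contains the remaining terms. Lemma A.1(a) gives $\|\mathcal G_2\|\lesssim m^{-1}$ and $\|X_2\Lambda_2\|\lesssim m^{-3/2}$. At least $m-h$ eigenvalues of $\mathcal G$ are at most $\|\mathcal G_2\|$. With Jensen's inequality and the first claim, this proves the expectation bounds.

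If $h\ge1$, then
$$\mathcal G^{-1}X_1\Lambda_1=(I-\mathcal G^{-1}\mathcal G_2)X_1(X_1'X_1)^{-1}.$$
By Lemma A.1(b), it follows that $\|\mathcal G^{-1}[X_1\Lambda_1,X_2\Lambda_2]\|$ has $L^4$ norm at most $Cm^{-1/2}$. The gradient of $\operatorname{tr}\mathcal G^{-1}$ is $-2\mathcal G^{-2}[X_1\Lambda_1,X_2\Lambda_2]$. Its Frobenius norm is therefore at most $Cm$ in $L^2$, and the Poincaré inequality applies. □

**Lemma A.3.** *As $m\to\infty$, $m^{-2}\operatorname{tr}G^{-1}\to4$ in $L^1$ and $m^{-3}\operatorname{tr}G^{-2}\to32$ in probability.*

**Proof.** We use the leave-one-out method (Silverstein and Bai, 1995). Fix $z\ge0$. Put $Q=(G+zI/m)^{-1}$ and $s_m(z)=m^{-2}\operatorname{tr}Q$. Let $Q_k$ omit the $k$th summand in (A.1), and let $q_k=x_k'Q_kx_k$. The Sherman–Morrison formula gives
$$m(1-zs_m(z))=\operatorname{tr}(QG)=\sum_k\frac{\mu_kq_k}{1+\mu_kq_k}.$$

We have $|\operatorname{tr}Q_k-\operatorname{tr}Q|\le\|Q_k\|\lesssim m$ and $\operatorname{Var}(q_k\mid Q_k)=2\operatorname{tr}Q_k^2$. Hence $E|q_k-\operatorname{tr}Q|\le Cm^{3/2}$. Replacing every $q_k$ by $\operatorname{tr}Q$ costs at most $\sum_k\min(1,C\mu_km^{3/2})=O(m^{3/4})$ in $L^1$.

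Since $\sum_k\mu_ky/(1+\mu_ky)=\frac12\sqrt y\tanh\sqrt y$, we obtain
$$1-zs_m(z)=\tfrac12\sqrt{s_m(z)}+o_p(1).$$
Thus $s_m(z)$ converges in probability to the unique root $s(z)$ of the limiting equation. It satisfies $s(0)=4$ and $s'(0)=-32$. Lemma A.2 gives uniform integrability of $s_m(0)$. Finally,
$$\big|m^{-3}\operatorname{tr}G^{-2}-\{s_m(0)-s_m(z)\}/z\big|\le z\|G^{-1}/m\|^3.$$
Let $m\to\infty$ and then $z\downarrow0$. □

Under the sampled coupling, put $D(s)=W(s)-W(\lfloor Ts\rfloor/T)$. On the $t$th sampling interval, in local time $u\in[0,1)$, it equals $\{uw_t+\beta_t(u)\}/\sqrt T$. The $\beta_t$ are independent Brownian bridges, independent of $X$. Let $\zeta$ be the matrix with columns $\int_0^1\beta_t\,du$. Its entries are independent $N(0,1/12)$.

**Lemma A.4.** *We have $\|S_TG_T^{-1/2}\|\lesssim\sqrt m$. Each of $\|V_T\|$, $b_T'G_T^{-1}b_T$ and $b'G^{-1}b$ is $\lesssim m$. Under the sampled coupling, $\|G_T^{-1/2}GG_T^{-1/2}-I_m\|\lesssim m/T$.*

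**Proof.** Write $Y_{-1}=[Y_0,\dots,Y_{T-1}]=XU$ with $U_{st}=\mathbb 1\{s<t\}$. Split time into $m$ consecutive blocks of length at most $2T/m$. Let $P$ project onto the vectors that are constant on each block. Then
$$S_T=XPY_{-1}'/T+XKX',\qquad K=(I-P)U'/T.$$
The matrix $K$ is block diagonal, with $\|K\|\le2/m$, $\|K\|_F\le2/\sqrt m$ and $|\operatorname{tr}K|\le1/2$. So $\|XKX'\|\lesssim1$. Also $\|XP\|\lesssim\sqrt m$, and $Y_{-1}'G_T^{-1/2}/T$ has orthonormal columns. This proves the bounds for $S_TG_T^{-1/2}$ and $V_T$.

By (2),
$$b_T'G_T^{-1}b_T=\|G_T^{-1/2}(S_T+S_T'+\hat\Sigma)G_T^{-1/2}\|\lesssim m.$$
Fatou's lemma, with $T\to\infty$, gives the Brownian version.

Finally, $G-G_T=Q+Q'+\int DD'ds$, where $Q=T^{-1}(S_T/2+\zeta Y_{-1}'/T)$. Conditioning on $X$ shows $\|QG_T^{-1/2}\|\lesssim\sqrt m/T$. The covariance operator of a coordinate of $D$ has trace $1/(2T)$ and norm at most $T^{-2}$. Hence $\|\int DD'ds\|\lesssim1/T$, and the last claim follows. □

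**Lemma A.5.** *Let $T\ge C_0m$, $\xi=\operatorname{tr}G^{-1}$, $\tilde\xi=\operatorname{tr}\widetilde G_T^{-1}$ and*
$$\theta=\frac{(1-1/(2T))^2}{1-(m+1)/T}.$$
*Then $\operatorname{Var}\tilde\xi\le Cm^2$. If $|\varphi'|\le1$ and $|\varphi''|\le\epsilon/m$ with $0\le\epsilon\le1$, then*
$$|E\varphi(\theta\tilde\xi)-E\varphi(\xi)|\le C(\epsilon m^2/T+m^4/T^2).$$

We have $m/T\le\theta-1=m/T+O(m^2/T^2)$. Taking $\varphi(x)=x$ therefore gives

$$E\xi-E\tilde\xi=\frac mT\,E\xi+O\Big(\frac{m^4}{T^2}\Big).\tag{A.3}$$

**Proof.** Put
$$\xi^*=\Big(1-\frac1{2T}\Big)^2\operatorname{tr}G_T^{-1}=\Big(1-\frac1{2T}\Big)^2\operatorname{tr}(\widetilde G_T^{-1}\hat\Sigma^{-1}).$$
Independence and $E\hat\Sigma^{-1}=\frac T{T-m-1}I_m$ give $E[\xi^*\mid\widetilde G_T]=\theta\tilde\xi$. The variance bound now follows from Lemma A.2.

For fixed symmetric $M$, the gradient of $\operatorname{tr}(M\hat\Sigma^{-1})$ in $X$ has squared norm at most $4\|\hat\Sigma^{-1}\|^3\|M\|_F^2/T$. Also $\|\widetilde G_T^{-1}\|\le\|\hat\Sigma\|\|G_T^{-1}\|\lesssim m$. By the Poincaré inequality, $E\operatorname{Var}(\xi^*\mid\widetilde G_T)\le Cm^3/T$. Taylor's formula gives
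$$|E\varphi(\xi^*)-E\varphi(\theta\tilde\xi)|\le C\epsilon m^2/T.$$

Next put $d_k=\mu_k^*-\mu_k$, $\lambda_k=\mu_k+sd_k$ and $Q=(\sum_k\lambda_kx_kx_k')^{-1}$. As $s$ runs from 0 to 1, the law of $\operatorname{tr}Q$ runs from that of $\xi$ to that of $\xi^*$. Moreover,
$$\frac d{ds}E\varphi(\operatorname{tr}Q)=-\sum_kd_ka_k,\qquad a_k=E[\varphi'(\operatorname{tr}Q)\,x_k'Q^2x_k].$$
Let $a=E[\varphi'(\operatorname{tr}Q)\operatorname{tr}Q^2]$. Both $|a|$ and $|a_k|$ are at most $Cm^3$. Integration by parts in $x_k$ gives
$$|a_k-a|\le C\lambda_kE\big[\|x_k\|^2(m\|Q\|^3+m^{-1}\|Q\|^4)\big]\le Cm^5/k^2.$$
Therefore $\sum_k|a_k-a|\le Cm^4$. By (A.2), the derivative is $O(m^4/T^2)$. □

### Proof of Theorem 2.1

Let $R=S-S_T=\int dW\,D'$, so that $E\|R\|_F^2=m^2/(2T)$. We have
$$V(W)-V_T=RG^{-1}-V_T(G-G_T)G^{-1}.$$
The last product equals
$$(S_TG_T^{-1/2})\,(G_T^{-1/2}GG_T^{-1/2}-I)\,(G_T^{1/2}G^{-1}).$$
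By Lemma A.4, its spectral norm is $O_p(m^2/T)$. The same lemma and $G_T^{-1}=\hat\Sigma^{-1/2}\widetilde G_T^{-1}\hat\Sigma^{-1/2}$ give $\|G^{-1}-\widetilde G_T^{-1}\|=O_p(m\sqrt{m/T})$. Consequently,

$$\|V(W)-V_T-R\widetilde G_T^{-1}\|_F=O_p(m^{5/2}/T)=o_p(m^2/\sqrt T).\tag{A.4}$$

Lemma A.3 also gives $\operatorname{tr}\widetilde G_T^{-2}=(32+o_p(1))m^3$.

*Part 1.* The matrix $R$ is the sum of one quadratic functional over the $T$ independent Gaussian pieces of $D$. Mix these pieces by an orthogonal $T\times T$ matrix. This preserves their law and the value of $R$, and multiplies $O$ from the right by that matrix. Hence $O$ is uniform given $R$, and $R$ is independent of $\widetilde G_T$. By rotation invariance, $\|Rv\|$ has the same law for all unit vectors $v$.

Given the first coordinate of $W$, the entries $R_{i1}$ with $i>1$ are independent centered normal variables with variance $\int(D^1)^2ds$. By the law of large numbers, $2T\int(D^1)^2ds\to1$ in $L^1$. Since $ER_{11}^2=1/(2T)$, we get $(2T/m)\|Re_1\|^2\to1$ in $L^1$. Condition on $\widetilde G_T$ and expand in its eigenbasis. This gives
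$$\|R\widetilde G_T^{-1}\|_F^2=(1+o_p(1))\frac m{2T}\operatorname{tr}\widetilde G_T^{-2}=(16+o_p(1))\frac{m^4}T.$$
Together with (A.4), this proves part 1.

*Part 2.* By (2), the skew-symmetric part of $R$ is $R_a=R-(\hat\Sigma-I)/2$. For $i>1$, the entry $(R_a)_{i1}$ is the integral against $dW^i$ of a function that equals $D^1-w_t^1/(2\sqrt T)$ on the $t$th interval. This function has variance $1/(4T)$ at each time. The argument of part 1 gives
$$\|R_a\widetilde G_T^{-1}\|_F^2=(8+o_p(1))m^4/T.$$

The bridge decomposition yields
$$TR_a=X\zeta'-\zeta X'+\sum_ta_t,$$
where $a_t$ is the skew-symmetric part of $\int d\beta_t\,\beta_t'$. The entries of $a_t$ above the diagonal have bounded variance. They are centered and uncorrelated by sign symmetry. For every $X$-measurable matrix $M$, it follows that
$$E[\langle M,R_a\rangle^2\mid X]\le C(1+\|\hat\Sigma\|)\|M\|_F^2/T.$$
So the component of $R_a\widetilde G_T^{-1}$ in any $X$-measurable unit direction is $O_p(m/\sqrt T)$.

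Up to the error in (A.4), $V(W)-U_T$ is $R_a\widetilde G_T^{-1}$ plus an $X$-measurable matrix. Projecting orthogonally to that matrix proves the lower bound. For the stated choice of $U_T$, that matrix is $\frac12(\hat\Sigma-I)(\widetilde G_T^{-1}-G_T^{-1})$, whose Frobenius norm is $O_p(m^{5/2}/T)$. □

### Proof of Theorem 3.1

By (2),
$$\operatorname{tr}V_T=\tfrac12(b_T'G_T^{-1}b_T-\tilde\xi),\qquad\operatorname{tr}V(HW)=\tfrac12(b'G^{-1}b-\xi).$$
Let $\rho$ be the first trace minus the second. Lemmas A.2, A.4 and A.5 give $\operatorname{Var}\rho=O(m^2)$ under every coupling.

The mean of $\rho$ does not depend on the coupling, so we compute it under the sampled one. There $b_T=b$. By Lemma A.4 and uniform integrability, the two quadratic forms differ by $o(m)$ in $L^1$. Equation (A.3) and Lemma A.3 now give
$$E\rho=(2+o(1))m^3/T+o(m).$$

If $m^2/T\to\infty$, Chebyshev's inequality gives $\rho=(2+o_p(1))m^3/T$. If $\rho/m=o_p(1)$, its bounded variance forces $E\rho/m\to0$, and hence $m^2/T\to0$. Both claims follow from $\|V_T-V(HW)\|_F\ge|\rho|/\sqrt m$. □

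### Proof of Theorem 3.2: lower bounds

The variables $\tilde\xi$ and $\xi$ are the same function of $\widetilde Z_T$ and of $Z$. For large $C_0$, (A.3) and Lemma A.2 give
$$cm^3/T\le E\xi-E\tilde\xi\le Cm^3/T.$$
Both variances are at most $Cm^2$. Thresholding midway between the means shows $d_{TV}\ge1-CT^2/m^4$. This is at least $1/2$ when $m^2>K_0T$, for a suitable constant $K_0$.

Suppose $m^2\le K_0T$. For $0<\epsilon\le1$, let
$$\varphi(x)=(m/\epsilon)\arctan\{\epsilon(x-E\xi)/m\}.$$
Note that $\tilde\xi\ge\operatorname{tr}G_T^{-1}/\|\hat\Sigma^{-1}\|$. By Lemmas A.2 and A.5, there is an event of probability at least $1/2$ on which $\tilde\xi\ge cm^2$ and both $\tilde\xi$ and $\theta\tilde\xi$ lie within $Cm$ of $E\xi$. On this event, $\varphi'\ge c$ between $\tilde\xi$ and $\theta\tilde\xi$, uniformly in $\epsilon$. As $\varphi$ is increasing,
$$E\varphi(\theta\tilde\xi)-E\varphi(\tilde\xi)\ge c_1m^3/T.$$
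Choose $\epsilon$ small and $C_0$ large. Lemma A.5 then gives $E\varphi(\xi)-E\varphi(\tilde\xi)\ge c_1m^3/(2T)$. The range of $\varphi$ has length $\pi m/\epsilon$, so $d_{TV}\ge cm^2/T$. □

### A smoothing lemma

Let $n=\kappa m$, where the integer $\kappa$ is an absolute constant fixed below. Let $\mathbf X$ be an $m\times d$ standard Gaussian matrix.

**Regular statistics.** Consider $F=(F_0,F_1,F_2,F_3)$ with

$$F_0=\mathbf XL/\sqrt n,\qquad F_a=\mathbf XK_a\mathbf X'/n\quad(a=1,2,3).\tag{A.5}$$

Here $L$ is $d\times2n$, $K_1$ is skew-symmetric, and $K_2,K_3$ are symmetric. We call $F$ *regular* if there is a deterministic $d\times n$ matrix $\Psi$ such that:

- $\Psi'L=0$;
- the norms of $L,K_1,K_2,K_3,\Psi$ are at most $C$;
- the smallest singular values of $L$ and of $[K_1\Psi,K_2\Psi,K_3\Psi]$ are at least $c$.

In that case put
$$\Gamma=n^{-1/2}[\Psi'K_1\mathbf X',\Psi'K_2\mathbf X',\Psi'K_3\mathbf X'].$$
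Lemma A.1(b) applies to the $n\times3m$ matrix $\sqrt n\,\Gamma$.

**A norm for derivatives.** For a matrix-valued function $P$ of $\mathbf X$, define
$$|P|_k^2=\max\Big(\Big\|\sum_\alpha\partial_\alpha P\,\partial_\alpha P'\Big\|,\ \Big\|\sum_\alpha\partial_\alpha P'\,\partial_\alpha P\Big\|\Big),\qquad[P]=|P|_0+|P|_1+|P|_2.$$
The index $\alpha$ runs over ordered $k$-tuples of entries of $\mathbf X$. These are the row and column norms used in operator space theory.

Leibniz's rule gives $[PQ]\le2[P][Q]$. For example,
$$\sum_{\alpha,\beta}\partial_\alpha P\,\partial_\beta Q\,\partial_\beta Q'\,\partial_\alpha P'\preceq|P|_1^2|Q|_1^2I.$$
Differentiating an inverse likewise gives $[P^{-1}]\le C(1+\|P^{-1}\|)^3(1+[P])^2$. Taking a trace gives

$$\sum_\alpha\|\partial_\alpha P\|_F^2\le(\text{number of rows of }P)\cdot|P|_k^2.\tag{A.6}$$

In particular, $[m^{-1}(\operatorname{tr}P)I_m]\le[P]$ when $P$ is $m\times m$.

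**Tame matrices.** Call $K$ *admissible* if $\|K\|\le C$, $\|K\|_F^2\le Cn$ and $|\operatorname{tr}K|\le Cn$. Then $KK'$ and $K'K$ are also admissible. We claim that $[P]$ has bounded moments of every order in two cases.

First let $P=\mathbf XM/\sqrt n$, where $M$ is deterministic, has bounded norm and has $O(m)$ columns. Then $\|P\|\lesssim1$. The two sums for $k=1$ are $\|M\|_F^2I/n$ and $mM'M/n$, and the second derivatives vanish.

Next let $P=\mathbf XK\mathbf X'/n$ with $K$ admissible. Then $\partial_{it}P=(e_ie_t'K\mathbf X'+\mathbf XKe_te_i')/n$. Thus
$$|P|_1^2\le\frac{Cm}{n^2}\big(\|\mathbf XK'K\mathbf X'\|+\|\mathbf XKK'\mathbf X'\|\big),\qquad|P|_2^2\le\frac{4m\|K\|_F^2}{n^2}.$$
Lemma A.1(a) proves the claim.

A matrix with $O(m)$ rows and columns is *tame* if it is built by boundedly many sums, products, transposes, concatenations and normalized traces from:

- the two types just considered, and deterministic matrices of bounded norm;
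- $(\Gamma'\Gamma)^{-1}$;
- $\Sigma_s^{-1}$, where $\Sigma_s=(1-s)I+s\hat\Sigma$ and $0\le s<1$, when $\mathbf X=X$ and $T\ge n$.

For the last item, $\hat\Sigma$ has the admissible kernel $(n/T)I$, and $\|\Sigma_s^{-1}\|\le\max(1,\|\hat\Sigma^{-1}\|)$.

The number of operations used below does not depend on $\kappa$. By Hölder's inequality and Lemma A.1(b), we can therefore fix $\kappa$ so large that $E[P]^4\le C$ for every tame matrix that occurs.

A *direction* $\tau=(\tau_0,\dots,\tau_3)$ has the same shapes and symmetries as $F$. It is tame if its components are. A *tame map* sends $\Theta\in\mathbb R^{m\times m}$ to a direction whose components are sums of boundedly many terms $P\Theta Q$ or $P\Theta'Q$, with $P,Q$ tame. We shall use

$$\sum_{i,j}e_{ij}Me_{ij}=M',\qquad\sum_{i,j}e_{ij}Me_{ji}=(\operatorname{tr}M)I_m.\tag{A.7}$$

For tame $M$, both sums are $m$ times a tame matrix.

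**Lemma A.6.** *Let $F$ be regular. Let $f$ be smooth, with $|f|\le1$ and derivatives of polynomial growth on the range of $F$. For a tame direction $\tau$ and tame maps $p,q$,*

$$|E\nabla f(F)[\tau]|\le Cm,\qquad\Big|E\sum_{i,j}\nabla^2f(F)[p(e_{ij}),q(e_{ij})]\Big|\le Cm^2.$$

*The constants do not depend on $f$.*

**Proof.** Put $g=f(F)$, regarded as a function of $\mathbf X$. We use the dimension-free $L^2$ bound for iterated Gaussian divergences (Nualart, 2006, Propositions 1.3.1 and 1.5.7). For a $k$-tensor field $u$ with $k\in\{1,2\}$ and for $|g|\le1$, it states

$$|E\langle\nabla^kg,u\rangle|=|E[g\,\delta^k(u)]|\le C\Big(\sum_{j\le k}E\|\nabla^ju\|_F^2\Big)^{1/2}.\tag{A.8}$$

Write $M^+=(M'M)^{-1}M'$ and $\Lambda=n^{-1/2}[L^+K_1\mathbf X',L^+K_2\mathbf X',L^+K_3\mathbf X']$. Define a perturbation of $\mathbf X$ by
$$\mathcal D(\tau)=\sqrt n\,\Big\{\tau_0L^++\big(\tfrac12[\tau_1,\tau_2,\tau_3]-\tau_0\Lambda\big)\Gamma^+\Psi'\Big\}.$$
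Then $\mathcal D(\tau)L=\sqrt n\,\tau_0$ and $\mathcal D(\tau)K_a\mathbf X'=n\tau_a/2$. Since $K_a$ and $\tau_a$ have the same symmetry, $dF(\mathcal D(\tau))=\tau$.

We can write $\mathcal D(\tau)=\sqrt n\,\mathcal D_0(\tau)B$, where $B$ stacks $L^+$ and $\Psi'$. The matrix $B$ is deterministic and has bounded norm. The $m\times3n$ matrix $\mathcal D_0(\tau)$ is tame when $\tau$ is. By (A.6),
$$E\|\mathcal D(\tau)\|_F^2+E\|\nabla\mathcal D(\tau)\|_F^2\le Cnm.$$
As $\nabla f(F)[\tau]=\langle\nabla g,\mathcal D(\tau)\rangle$, the first claim follows from (A.8).

For the second claim, put $u_{ij}=\mathcal D(p(e_{ij}))$, $v_{ij}=\mathcal D(q(e_{ij}))$ and $\mathcal T=\sum_{i,j}u_{ij}\otimes v_{ij}$. The chain rule gives
$$\sum_{i,j}\nabla^2f(F)[p(e_{ij}),q(e_{ij})]=\langle\nabla^2g,\mathcal T\rangle-\nabla f(F)[\sigma],$$
where $\sigma_0=0$ and $\sigma_a=n^{-1}\sum_{i,j}(u_{ij}K_av_{ij}'+v_{ij}K_au_{ij}')$. Each $BK_aB'$ is a bounded deterministic $3n\times3n$ matrix. By (A.7), $\sigma/m$ is tame. The first claim therefore bounds the expectation of the last term by $Cm^2$.

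Apart from the factor $n$ and the bounded linear map induced by $B$, the tensor $\mathcal T$ is a sum of boundedly many tensors of two kinds:
$$\sum_{i,j}(Pe_{ij}Q)_{ab}(\bar Pe_{ij}\bar Q)_{cd}=(P\bar P')_{ac}(Q'\bar Q)_{bd},$$
$$\sum_{i,j}(Pe_{ij}Q)_{ab}(\bar Pe_{ji}\bar Q)_{cd}=(P\bar Q)_{ad}(\bar PQ)_{cb}.$$
Up to a permutation of indices, each is a tensor product of two tame matrices. Apply (A.6) to both factors. This gives $E\|\nabla^k\mathcal T\|_F^2\le Cn^2m^2\le Cm^4$ for $k\le2$. Now apply (A.8). □

### Proof of Theorem 3.2: upper bound

We may assume $T\ge C_1m^2$ for a large constant $C_1$, since otherwise the bound is trivial. Then $\ell=T/n$ exceeds any prescribed constant. Total variation can be computed with smooth, compactly supported test functions $\varphi$ satisfying $|\varphi|\le1$, and we use these throughout.

*Step 1: the block statistic.* Split time into $n$ consecutive blocks of lengths $\ell_j\in[\ell/2,2\ell]$. Let $\mathsf E$ be the $T\times n$ matrix of block indicators, divided by $\sqrt\ell$. Let $N_{st}=1/\ell$ if $s<t$ lie in the same block, and $N_{st}=0$ otherwise. Define $F$ by (A.5) with
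$$\mathbf X=X,\quad L=[\mathsf E,N\mathsf E],\quad K_1=N'-N,\quad K_2=NN',\quad K_3=I_T.$$
The matrices $N,K_1,K_2$ are admissible, so $F_0,F_1,F_2$ are tame. Also $F_3=\ell\hat\Sigma$.

Let $y_t$ be $\ell^{-1/2}$ times the sum of the innovations preceding $t$ in its block. Then $\sqrt nF_0=[u_1,\dots,u_n,v_1,\dots,v_n]$, and

$$u_j=\sum_{t\in\text{block }j}\frac{w_t}{\sqrt\ell},\quad v_j=\sum_{t\in\text{block }j}\frac{y_t}\ell,\quad F_1=\frac1n\sum_t\frac{w_t}{\sqrt\ell}\wedge y_t,\quad F_2=\frac1T\sum_ty_ty_t'.\tag{A.9}$$

With $c_j=\sum_{i<j}u_i$, we have $Y_{t-1}=\sqrt\ell\,(c_j+y_t)$ on block $j$. Hence $b_T=n^{-1/2}\sum_ju_j$ and

$$2A_T=\frac1n\sum_ju_j\wedge c_j+F_1,\qquad G_T=\frac1{n^2}\sum_j\Big(\frac{\ell_j}\ell c_jc_j'+c_jv_j'+v_jc_j'\Big)+\frac{F_2}n.\tag{A.10}$$

Thus $Z_T$ is a function of $\bar F=(F_0,F_1,F_2)$. This function depends on the partition only through the ratios $\ell_j/\ell$. It commutes with the action $g\cdot\bar F=(gF_0,gF_1g',gF_2g')$.

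To check regularity, let the $j$th column $\Psi_j$ be the unit-length discrete orthogonal polynomial of degree two on block $j$. The columns of $L$ are constant or linear on their blocks, so $\Psi'L=0$.

Rescale a block to $[0,1]$ and let $\ell_j\to\infty$. Up to the factor $\ell_j/\ell$, the matrices $N$ and $N'$ become the operators $\int_s^1$ and $\int_0^s$. Thus $K_1\Psi_j$, $K_2\Psi_j$ and $K_3\Psi_j$ become polynomials of exact degrees 3, 4 and 2. The two columns of $L$ become polynomials of degrees 0 and 1. Both limiting Gram matrices are positive definite, uniformly for $\ell_j/\ell\in[1/2,2]$. Different blocks are orthogonal. So $F$ is regular when $\ell$ is large.

*Step 2: studentization.* The laws of $\bar F$ and $\hat\Sigma^{-1/2}\cdot\bar F$ are orthogonally invariant. By averaging, we may take $\varphi$ to be invariant too. Then $\Phi(\Sigma,\bar F)=\varphi(\Sigma^{-1/2}\cdot\bar F)$ satisfies

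$$\Phi(g\Sigma g',g\cdot\bar F)=\Phi(\Sigma,\bar F)\quad\text{for all invertible }g,\tag{A.11}$$

because $(g\Sigma g')^{-1/2}g\Sigma^{1/2}$ is orthogonal.

Write $\Phi_1,\Phi_2$ for the first and second derivatives of $\Phi$ in $\Sigma$, and put $\Theta_{ij}=(e_{ij}+e_{ji})/2$. The function $h(s)=E\Phi(\Sigma_s,\bar F)$ is continuous on $[0,1]$. For $s<1$,
$$h'(s)=\sum_{i,j}E\big\{(\hat\Sigma_{ij}-\delta_{ij})\,\Phi_1(\Sigma_s,\bar F)[\Theta_{ij}]\big\}.$$
For a smooth function $k$ with derivatives of polynomial growth, Gaussian integration by parts gives
$$E\{(\hat\Sigma_{ij}-\delta_{ij})k(X)\}=\frac1T\,E\,\frac d{d\epsilon}k((I+\epsilon e_{ij})X)\Big|_{\epsilon=0}.$$

Under $X\mapsto gX$, the pair $(\Sigma_s,\bar F)$ becomes $(g\Sigma_sg'-(1-s)(gg'-I),\,g\cdot\bar F)$. Differentiating (A.11) gives
$$\Phi_1(g\Sigma g',g\cdot\bar F)[\Theta]=\Phi_1(\Sigma,\bar F)[g^{-1}\Theta(g^{-1})'].$$
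Finally, $\sum_{i,j}(e_{ij}\Theta_{ij}+\Theta_{ij}e_{ji})=(m+1)I$. These facts yield

$$h'(s)=-\frac1TE\Big\{(m+1)\Phi_1[I]+2(1-s)\sum_{i,j}\Phi_2[\Theta_{ij},\Theta_{ij}]\Big\}.\tag{A.12}$$

We now turn these into derivatives in $\bar F$. For symmetric $\Theta$, let $M=\Theta\Sigma_s^{-1}$, and define $g_\epsilon=(I+\epsilon M)^{-1/2}$ by its power series. Since $M\Sigma_s=\Sigma_sM'$, we have $g_\epsilon(\Sigma_s+\epsilon\Theta)g_\epsilon'=\Sigma_s$. By (A.11),
$$\Phi(\Sigma_s+\epsilon\Theta,\bar F)=\Phi(\Sigma_s,g_\epsilon\cdot\bar F).$$
Therefore
$$\Phi_1[\Theta]=\nabla_{\bar F}\Phi[p(\Theta)],\qquad\Phi_2[\Theta,\Theta]=\nabla^2_{\bar F}\Phi[p(\Theta),p(\Theta)]+\nabla_{\bar F}\Phi[r(\Theta)],$$
where, for $a=1,2$,
$$p_0=-\tfrac12MF_0,\qquad p_a=-\tfrac12(MF_a+F_aM'),$$
$$r_0=\tfrac34M^2F_0,\qquad r_a=\tfrac34\{M^2F_a+F_a(M')^2\}+\tfrac12MF_aM'.$$

Set the fourth components to zero. Then $p$, composed with symmetrization, is a tame map. By (A.7), $m^{-1}\sum_{i,j}r(\Theta_{ij})$ is a tame direction. Apply Lemma A.6 to $f(F)=\Phi((1-s)I+sF_3/\ell,\bar F)$. It shows that the expectation in (A.12) is $O(m^2)$, uniformly in $s$. Integrating over $s$ and using (A.10) gives

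$$d_{TV}(\widetilde Z_T,Z_T)\le Cm^2/T.\tag{A.13}$$

*Step 3: doubling the sample.* Let $\eta$ be an independent copy of $X$. Replace each $w_t$ by the pair $(w_t+\eta_t)/\sqrt2$, $(w_t-\eta_t)/\sqrt2$. This gives $2T$ independent standard normal innovations. Double each block, and let $\bar F^*$ be the resulting block statistic.

With $\Xi=X+\eta$, each $y_t$ in (A.9) is replaced by the pair $y_t$, $y_t+\Xi_t/(2\sqrt\ell)$. Substitution gives
$$F_0^*-F_0=\frac{[0,\Xi\mathsf E]}{4\ell\sqrt n},\qquad F_1^*-F_1=\frac{X\eta'-\eta X'}{2T},$$
$$F_2^*-F_2=\frac1\ell\Big(\frac{XN\Xi'+\Xi N'X'}{4n}+\frac{\Xi\Xi'}{8T}\Big).$$

Put $\mathbf X=[X,\eta]$ and $\bar F^s=(1-s)\bar F+s\bar F^*$, and keep $F_3$ as the fourth component. This statistic has the form (A.5). Its matrices $L^s,K_a^s$ are within $C/\ell$ in norm of $L,K_a$ padded with zeros. Project the padded $\Psi$ orthogonally to the range of $L^s$. This changes it by at most $C/\ell$. The statistic is therefore regular, uniformly in $s\in[0,1]$.

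Every $2T\times2T$ matrix of norm $O(1/\ell)$ is admissible. In particular, $\ell(F_0^*-F_0)$ and $\ell(F_2^*-F_2)$ are tame. By Lemma A.6, these two components contribute at most $Cm/\ell\le Cm^2/T$ to
$$\frac d{ds}E\varphi(\bar F^s)=E\nabla\varphi(\bar F^s)[\bar F^*-\bar F].$$

For the remaining component, write $X\eta'-\eta X'=\sum_{i,j,t}X_{jt}\eta_{it}\,e_j\wedge e_i$, and integrate by parts in $\eta_{it}$. Let $J$ be the $2T\times2T$ matrix with $\mathbf XJ=[0,X]$. The contribution equals

$$\frac1{2T}E\sum_{i,j}\nabla^2\varphi(\bar F^s)\big[(0,e_j\wedge e_i,0),\ d\bar F^s(e_{ij}\mathbf XJ)\big].\tag{A.14}$$

The components of $d\bar F^s(\Theta\mathbf XJ)$ are $\Theta\mathbf XJL^s/\sqrt n$ and, for $a=1,2$, the matrix $\Theta\mathbf XJK_a^s\mathbf X'/n$ minus or plus its transpose. Multiplication by $J$ annihilates the padded $L$ and $K_a$. Hence $JL^s$ and $JK_a^s$ have norm $O(1/\ell)$, and $\Theta\mapsto d\bar F^s(\Theta\mathbf XJ)$ is a tame map. Lemma A.6 bounds (A.14) by $Cm^2/T$.

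Integrating over $s$ gives $d_{TV}(\bar F,\bar F^*)\le Cm^2/T$. The map (A.10) is the same for both samples, so
$$d_{TV}(Z_T,Z_{2T})\le Cm^2/T.$$

*Step 4: the limit.* Summing over $T,2T,4T,\dots$ gives $d_{TV}(Z_T,Z_{2^kT})\le2Cm^2/T$ for every $k$. For fixed $m$, $Z_{2^kT}$ converges in law to $Z$. Total variation is lower semicontinuous under weak convergence, so $d_{TV}(Z_T,Z)\le2Cm^2/T$. Combine this with (A.13). □

### Proof of Corollary 3.1

Using independent randomization, construct from $\widetilde Z_T$ a maximally coupled copy of $Z$. Then draw $W$ from its conditional law given $Z$. Since $\widetilde Z_T$ is independent of $\hat\Sigma$, so is $W$. On the event $\widetilde Z_T=Z$, equation (2) gives $\hat\Sigma^{-1/2}V_T\hat\Sigma^{1/2}=V(W)$. Theorem 3.2 now proves part 1.

Part 2 follows from part 1 and Theorem 3.1, applied along a subsequence if $m^2/T\not\to0$.

For part 3, let $\Omega$ be the diagonal part of $\hat\Sigma$, and put $\mathbf M=\Omega^{-1/2}\hat\Sigma^{1/2}W$. Given $\hat\Sigma$, this is a Brownian motion whose covariance matrix has unit diagonal. It is therefore a martingale with standard Brownian coordinates. Its unconditional covariance is $sI_m$ by sign symmetry.

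On the event in part 1, $V(\mathbf M)=\Omega^{-1/2}V_T\Omega^{1/2}$. The claim follows from $\|V_T\|=O_p(m)$ and $\|\Omega-I\|_F=O_p(\sqrt{m/T})$. □

## References

Bally, V., Talay, D., 1996. The law of the Euler scheme for stochastic differential equations I. Probab. Theory Related Fields 104, 43–60.

Bykhovskaya, A., Gorin, V., 2022. Cointegration in large VARs. Ann. Statist. 50, 1593–1617.

Bykhovskaya, A., Gorin, V., 2023. Asymptotics of cointegration tests for high-dimensional VAR(k). arXiv:2202.07150.

Clark, J.M.C., Cameron, R.J., 1980. The maximum rate of convergence of discrete approximations for stochastic differential equations. In: Stochastic Differential Systems. Springer, pp. 162–171.

Davie, A.M., 2014. KMT theory applied to approximations of SDE. In: Stochastic Analysis and Applications 2014. Springer, pp. 185–201.

Jiang, T., Ma, Y., 2019. Distances between random orthogonal matrices and independent normals. Trans. Amer. Math. Soc. 372, 1509–1553.

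Johansen, S., 1988. Statistical analysis of cointegration vectors. J. Econom. Dynam. Control 12, 231–254.

Johansen, S., 2002. A small sample correction for the test of cointegrating rank in the vector autoregressive model. Econometrica 70, 1929–1961.

Liang, C., Schienle, M., 2019. Determination of vector error correction models in high dimensions. J. Econometrics 208, 418–441.

Nualart, D., 2006. The Malliavin Calculus and Related Topics, second ed. Springer.

Onatski, A., Wang, C., 2018. Alternative asymptotics for cointegration tests in large VARs. Econometrica 86, 1465–1478.

Phillips, P.C.B., Durlauf, S.N., 1986. Multiple time series regression with integrated processes. Rev. Econom. Stud. 53, 473–495.

Rudelson, M., Vershynin, R., 2013. Hanson–Wright inequality and sub-Gaussian concentration. Electron. Commun. Probab. 18 (82), 1–9.

Silverstein, J.W., Bai, Z.D., 1995. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. J. Multivariate Anal. 54, 175–192.

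Zhang, R., Robinson, P., Yao, Q., 2019. Identifying cointegration by eigenanalysis. J. Amer. Statist. Assoc. 114, 916–927.
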